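# Energy Space Newton Differentiability for Obstacle Problems by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of Christof and Wachsmuth on the Newton differentiability of the solution maps of the unilateral and the bilateral obstacle problem with values in $H_0^1(\Omega)$. One argument covers both problems. It splits the linearization error into two orthogonal parts and shows that each tends to zero by truncating one function against another. The energy space result is obtained for arbitrary measurable obstacles and for right-hand sides in any space that embeds compactly into $H^{-1}(\Omega)$. The Newton derivatives of the original theorems and the additional $L^q(\Omega)$-statement for two obstacles are recovered in full.

## 1. Introduction and summary of results

Let $\Omega\subset\mathbb R^d$, $d\in\mathbb N$, be nonempty, open, and bounded. We study the map $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ that sends $u$ to the solution of

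$$
y\in K,\qquad \langle-\Delta y-u,\,v-y\rangle\ge0\qquad\forall v\in K. \tag{VI}
$$

The set $K:=\{v\in H_0^1(\Omega)\mid\psi\le v\le\phi\text{ a.e.}\}$ is assumed to be nonempty, and the obstacles $\psi,\phi\colon\Omega\to[-\infty,\infty]$ are measurable. Christof and Wachsmuth proved the following in [6, Theorems 4.4 and 6.20].

**(A)** If $\phi\equiv\infty$ and $\max(1,2d/(d+2))<p\le\infty$, then $S\colon L^p(\Omega)\to H_0^1(\Omega)$ is Newton differentiable, with the strong-weak Bouligand differential as Newton derivative.

**(B)** If $\max(1,d/2)<p\le\infty$, the data are regular, and the obstacles are separated (see Assumption 5.1 and the comment after it), then $S\colon L^p(\Omega)\to H_0^1(\Omega)\cap L^q(\Omega)$ is Newton differentiable for all $1\le q<\infty$. The Newton derivative consists of the Poisson solution operators on the open sets that contain the inactive set and do not meet the support of the multiplier.

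Our contribution is an elementary proof of both statements. Theorem 4.2 gives (A) without the condition $\phi\equiv\infty$. Theorem 5.5 gives (B), whose energy space part is a special case of Theorem 4.2. The core of the argument is Proposition 4.1.

We first compare this argument with earlier work. Newton differentiability is the property behind the superlinear convergence of semismooth Newton methods [3, 15]. For obstacle problems, it has been used in optimal control [5, 6], for quasi-variational inequalities [1], and in inverse homogenization [4]. In [5], it was derived, with values in Lebesgue spaces, from the pointwise convexity of the unilateral solution map. The proof of (A) in [6] combines this result with the directional differentiability theorem of Mignot and Haraux [8, 10].

With two obstacles, convexity is lost. The proof of (B) in [6], which is the only one we know, therefore writes the problem as a coupled system of two unilateral problems and runs an implicit function argument. This requires stability of the contact sets, a uniform bound on angles between subspaces of $H^{-1}(\Omega)$, and a formula for projections onto direct sums. A norm gap is then closed by means of an $L^1$-Lipschitz estimate for the multipliers and interior regularity of harmonic functions. A similar splitting has since been used to prove directional differentiability for the bilateral parabolic problem [2].

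None of these ingredients is needed here, and the Mignot–Haraux theorem is not assumed. We use instead that $K$ contains every element of $H_0^1(\Omega)$ lying between two of its members, and that the pointwise median of $0$, $a$, and $b$ depends continuously on $a,b\in H_0^1(\Omega)$.

Several ideas are borrowed. The reduction to directions that converge in $H^{-1}(\Omega)$ is from [5, 6], and the passage to $L^q(\Omega)$ by interpolation is from [5]. Producing feasible directions by truncation is the classical way to prove polyhedricity [8, 10, 16], and Step 2 in the proof of Proposition 4.1 is the energy argument of [8, 10]. Our admissible subspaces are modeled on the generalized derivatives in [6, 12, 13]. The two parts of the error correspond to the two conditions in Mosco convergence [11], which was used in [12] to compute such derivatives. What appears to be new is the pair of truncations (4.3) and (4.4), which control the error without any convergence of the subspaces.

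The paper is organized as follows. Section 2 fixes notation and lists the standard facts that we use. Section 3 introduces the truncation and the Newton derivative. Section 4 contains the main argument and proves (A). Section 5 specializes the result to regular obstacles and proves (B).

## 2. Notation and basic concepts

We write $V:=H_0^1(\Omega)$, with inner product $(v,w):=\int_\Omega\nabla v\cdot\nabla w\,\mathrm dx$ and norm $\|\cdot\|$. The dual space is $V^*=H^{-1}(\Omega)$, with norm $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. Thus $-\Delta\colon V\to V^*$ is the Riesz isometry. We set $v^\pm:=\max(\pm v,0)$. A function $v$ lies *between* $a$ and $b$ if $\min(a,b)\le v\le\max(a,b)$ a.e.

Let $X,Y$ be normed spaces. A map $F\colon X\to Y$ is *Newton differentiable* with Newton derivative $DF\colon X\rightrightarrows\mathscr L(X,Y)$ if, for all $x\in X$, the set $DF(x)$ is nonempty and

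$$
\sup_{G\in DF(x+h)}\frac{\|F(x+h)-F(x)-Gh\|_Y}{\|h\|_X}\to0\qquad\text{as }0<\|h\|_X\to0.
$$

This property is preserved when the sets $DF(x)$ are replaced by nonempty subsets.

The *strong-weak Bouligand differential* $\partial_B^{sw}S(u)$ consists of all $G\in\mathscr L(V^*,V)$ for which there are $u_n\to u$ in $V^*$ such that $S\colon V^*\to V$ is Gâteaux differentiable at $u_n$ and $S'(u_n)h\rightharpoonup Gh$ in $V$ for all $h\in V^*$.

We use the following standard facts. See [7, Chapter 7] for the first three and [10, Théorème 1.2] for the last.

- **(F1)** The embedding $V\hookrightarrow L^2(\Omega)$ is compact. So is $L^p(\Omega)\hookrightarrow V^*$ for $\max(1,2d/(d+2))<p\le\infty$ (Rellich's theorem and duality).
- **(F2)** If $v\in H^1(\Omega)$, then $v^+\in H^1(\Omega)$ and $\nabla v^+=\mathbf 1_{\{v>0\}}\nabla v$. If $v\in V$ and $c\ge0$, then $(v-c)^+\in V$. Hence, for $v\in V$, we have $|v|\in V$, $\||v|\|=\|v\|$, and $(v-c)^+\to v^+$ in $V$ as $c\downarrow0$.
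- **(F3)** For open $O\subset\Omega$, let $H_0^1(O)$ be the closure of $C_c^\infty(O)$ in $V$. It contains every element of $H^1(\Omega)$ that vanishes a.e. outside a compact subset of $O$.
- **(F4)** A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set.

Fact (F4) serves only to show that $\partial_B^{sw}S(u)$ is nonempty.

## 3. Preliminaries on truncations and admissible subspaces

**Assumption 3.1** (standing assumptions for sections 3 and 4).

- $\Omega\subset\mathbb R^d$ is nonempty, open, and bounded;
- $\psi,\phi\colon\Omega\to[-\infty,\infty]$ are measurable and $K\ne\emptyset$.

The solution $S(u)$ of (VI) is the metric projection of $(-\Delta)^{-1}u$ onto the closed convex set $K$. Hence $S\colon V^*\to V$ is well defined and $1$-Lipschitz. In terms of the multiplier $M(u):=u+\Delta S(u)\in V^*$, the variational inequality reads

$$
\langle M(u),\,v-S(u)\rangle\le0\qquad\forall v\in K. \tag{3.1}
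$$

Our truncation is the pointwise median of $0$, $a$, and $b$,

$$
m(a,b):=\min(a,b)^+-\max(a,b)^-,
$$

known in numerical analysis as the minmod function. It lies between $0$ and $a$, and also between $0$ and $b$. If $b$ lies between $0$ and $a$, then $m(a,b)=b$. In particular, $m(a,a)=a$.

**Lemma 3.2** (continuity of the truncation). *The map $m\colon V\times V\to V$ is continuous and weakly sequentially continuous.*

*Proof.* Since $m$ is composed of linear operations and the map $v\mapsto|v|$, it suffices to treat the latter. If $v_n\rightharpoonup v$ in $V$, then $|v_n|$ is bounded in $V$ by (F2) and converges to $|v|$ in $L^2(\Omega)$ by (F1). Thus $|v_n|\rightharpoonup|v|$ in $V$. If $v_n\to v$ in $V$, then the norms converge too by (F2), so $|v_n|\to|v|$ in $V$. ∎

A subspace $W\subset V$ is called *solid* if, for each $w\in W$, it contains all elements of $V$ between $0$ and $w$. Equivalently, $m(w,z)\in W$ for all $w\in W$ and $z\in V$. By Lemma 3.2, the closure of a solid subspace is solid.

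For a closed subspace $W\subset V$, define $G_W\in\mathscr L(V^*,V)$ by

$$
G_Wh\in W,\qquad (G_Wh,w)=\langle h,w\rangle\quad\forall w\in W. \tag{3.2}
$$

This operator has norm at most one, and $G_W(-\Delta)$ is the orthogonal projection onto $W$.

**Definition 3.3** (admissible subspaces and Newton derivative). For $u\in V^*$, let

$$
L(u):=\{v\in V\mid S(u)+\tau v\in K\text{ and }S(u)-\tau v\in K\text{ for some }\tau>0\}.
$$

A closed solid subspace $W\subset V$ is *admissible at $u$* if $L(u)\subset W\subset\ker M(u)$. We set

$$
DS(u):=\{G_W\mid W\text{ is admissible at }u\}.
$$

**Lemma 3.4** (two-sided directions). *Let $u\in V^*$ and $y:=S(u)$.*

(i) *$L(u)$ is a solid subspace contained in $\ker M(u)$. Its closure is therefore admissible at $u$, and $DS(u)\neq\emptyset$.*

(ii) *For all $a,b\in K$ and $s,t>0$, the function $v:=m\big((y-a)/s,\,(b-y)/t\big)$ belongs to $L(u)$.*

*Proof.* (i) The set $L(u)$ is a subspace because $K$ is convex. It is solid because $K$ is defined by pointwise bounds. Testing (3.1) with $y\pm\tau v$ gives $\langle M(u),v\rangle=0$ for $v\in L(u)$.

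(ii) Let $\tau:=\min(s,t)$. Then $y-\tau v$ lies between $y$ and $a$, and $y+\tau v$ lies between $y$ and $b$. So both belong to $K$. ∎

## 4. Energy space Newton differentiability for general obstacles

We first estimate the linearization error along convergent directions.

**Proposition 4.1** (linearization error). *Let $u\in V^*$, $0<t_n\to0$, $h_n\to h$ in $V^*$, and $G_n\in DS(u+t_nh_n)$. Then*

$$
\frac{S(u+t_nh_n)-S(u)}{t_n}-G_nh_n\to0\qquad\text{in }V.
$$

*Proof.* Put $u_n:=u+t_nh_n$ and write $G_n=G_{W_n}$ with $W_n$ admissible at $u_n$. Let $y:=S(u)$, $y_n:=S(u_n)$, $\lambda:=M(u)$, $\lambda_n:=M(u_n)$, and

$$
\delta_n:=\frac{y_n-y}{t_n},\qquad \mu_n:=\frac{\lambda_n-\lambda}{t_n}=h_n+\Delta\delta_n,\qquad e_n:=G_n\mu_n\in W_n.
$$

Since $S$ is Lipschitz, $y_n\to y$ in $V$, $\lambda_n\to\lambda$ in $V^*$, and the three sequences above are bounded. It suffices to show that every subsequence has a further subsequence along which the claim holds. We may thus assume that $\delta_n\rightharpoonup\delta$ and $e_n\rightharpoonup e$ in $V$.

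We have $G_nh_n=G_n(-\Delta\delta_n)+e_n$, and the first summand is the orthogonal projection of $\delta_n$ onto $W_n$. Therefore

$$
\|\delta_n-G_nh_n\|^2=\operatorname{dist}(\delta_n,W_n)^2+\|e_n\|^2. \tag{4.1}
$$

We show that both terms tend to zero. Because $\lambda_n$ vanishes on $W_n$ and converges strongly,

$$
w_n\in W_n,\quad w_n\rightharpoonup w\qquad\Longrightarrow\qquad\langle\lambda,w\rangle=0. \tag{4.2}
$$

*Step 1 (first truncation).* Lemma 3.4(ii), applied at $u_n$ with $a=y$ and $b=y_k$, gives

$$
v_{n,k}:=m\Big(\delta_n,\frac{y_k-y_n}{t_k}\Big)\in L(u_n)\subset W_n\qquad\forall n,k. \tag{4.3}
$$

By Lemma 3.2, $v_{n,k}\rightharpoonup z_k:=m(\delta,\delta_k)$ as $n\to\infty$, and $z_k\rightharpoonup m(\delta,\delta)=\delta$ as $k\to\infty$. By (4.2), $\langle\lambda,z_k\rangle=0$.

*Step 2 (strong convergence).* Fix $k$ and let $n$ be so large that $t_n\le t_k$. Then $y+t_nz_k$ lies between $y$ and $y_k$, so it belongs to $K$. Test (3.1) at $u_n$ with this function, and at $u$ with $y_n$. This gives

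$$
\langle\lambda_n,z_k-\delta_n\rangle\le0\qquad\text{and}\qquad\langle\lambda,z_k-\delta_n\rangle=-\langle\lambda,\delta_n\rangle\ge0.
$$

Hence $\langle\mu_n,z_k-\delta_n\rangle\le0$, that is,

$$
\|\delta_n\|^2\le(\delta_n,z_k)+\langle h_n,\delta_n-z_k\rangle.
$$

Letting $n\to\infty$ and then $k\to\infty$ yields $\limsup_n\|\delta_n\|^2\le\|\delta\|^2$. Thus $\delta_n\to\delta$ strongly. By Lemma 3.2, both limits in Step 1 are then strong, and

$$
\limsup_{n\to\infty}\operatorname{dist}(\delta_n,W_n)\le\lim_{n\to\infty}\|\delta_n-v_{n,k}\|=\|\delta-z_k\|\to0\qquad\text{as }k\to\infty.
$$

*Step 3 (second truncation).* By Step 2, $\mu_n\to\mu:=h+\Delta\delta$ strongly in $V^*$. For every $z\in V$, we have $m(e_n,z)\in W_n$ by solidity and $m(e_n,z)\rightharpoonup m(e,z)$ by Lemma 3.2. Admissibility and (4.2) thus give

$$
\langle\lambda_n,m(e_n,z)\rangle=0\qquad\text{and}\qquad\langle\lambda,m(e,z)\rangle=0\qquad\forall z\in V.
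$$

Take $z=e$ in the first identity and $z=e_n$ in the second. Since $m$ is symmetric, subtracting them yields

$$
\langle\mu_n,m(e_n,e)\rangle=0\qquad\forall n. \tag{4.4}
$$

As $m(e_n,e)\rightharpoonup e$, it follows that $\langle\mu,e\rangle=0$. By (3.2),

$$
\|e_n\|^2=\langle\mu_n,e_n\rangle\to\langle\mu,e\rangle=0.
$$

So both terms in (4.1) tend to zero. ∎

Compactness turns this into Newton differentiability. The Bouligand differential is covered by applying the proposition a second time, at points of Gâteaux differentiability.

**Theorem 4.2** ($H_0^1$-Newton differentiability for general obstacles). *Let $U$ be a normed space that is compactly embedded into $H^{-1}(\Omega)$, for example $U=L^p(\Omega)$ with $\max(1,2d/(d+2))<p\le\infty$. Then $S\colon U\to H_0^1(\Omega)$ is Newton differentiable, and both $DS$ and $\partial_B^{sw}S$ are Newton derivatives.*

*Proof.* The set $DS(u)$ is nonempty by Lemma 3.4(i). By (F4), $u$ is a limit of points where $S$ has a Gâteaux derivative. These derivatives have norm at most one. As $V^*$ is separable, a diagonal subsequence converges pointwise weakly to an element of $\partial_B^{sw}S(u)$.

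Now let $u\in U$, $0<t_n\to0$, and $\|h_n\|_U=1$. Put $u_n:=u+t_nh_n$ and $\delta_n:=(S(u_n)-S(u))/t_n$. We have to show that $\|\delta_n-G_nh_n\|\to0$ whenever $G_n$ is taken from the respective derivative at $u_n$. By compactness and the same subsequence argument as before, we may assume that $h_n\to h$ in $V^*$. For $G_n\in DS(u_n)$, the claim is then Proposition 4.1.

Suppose that $G_n\in\partial_B^{sw}S(u_n)$, and fix $n$. By the weak lower semicontinuity of the norm, there is a point $\hat u$ of Gâteaux differentiability with

$$
\|\hat u-u_n\|_*<\frac{t_n}n,\qquad\|\delta_n-G_nh_n\|<\|\delta_n-S'(\hat u)h_n\|+\frac1n.
$$

Choose $\hat G_k\in DS(\hat u+h_n/k)$ for $k\in\mathbb N$. Proposition 4.1, applied at $\hat u$ with the fixed direction $h_n$, shows that $\hat G_kh_n\to S'(\hat u)h_n$ as $k\to\infty$. For large $k$, both strict inequalities therefore persist with $\hat u+h_n/k$ and $\hat G_k$ in place of $\hat u$ and $S'(\hat u)$.

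Fix such a $k$, write $\hat u+h_n/k=u+t_n\tilde h_n$, and put $\tilde G_n:=\hat G_k\in DS(u+t_n\tilde h_n)$. Then $\|\tilde h_n-h_n\|_*<1/n$. Since $S$ and $\tilde G_n$ are $1$-Lipschitz,

$$
\|\delta_n-G_nh_n\|\le\|\delta_n-\tilde G_nh_n\|+\frac1n\le\Big\|\frac{S(u+t_n\tilde h_n)-S(u)}{t_n}-\tilde G_n\tilde h_n\Big\|+\frac3n.
$$

As $\tilde h_n\to h$ in $V^*$, the right-hand side tends to zero by Proposition 4.1. ∎

*Remark 4.3.* The case $\phi\equiv\infty$, $U=L^p(\Omega)$ contains statement (A). For two obstacles, Theorem 4.2 goes beyond [6]. The obstacles may be discontinuous and may touch, $\Omega$ need not be regular, $p$ has the same range as for one obstacle, and the whole Bouligand differential may be used.

## 5. Explicit Newton derivatives for the bilateral case

To obtain (B), it remains to check that the spaces $H_0^1(O)$ occurring there are admissible and to prove an $L^\infty$-bound.

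**Assumption 5.1** (standing assumptions for section 5).

- Assumption 3.1 holds and $\max(1,d/2)<p\le\infty$;
- every $v\in V$ with $\Delta v\in L^p(\Omega)$ belongs to $C_0(\Omega):=\{v\in C(\bar\Omega)\mid v=0\text{ on }\partial\Omega\}$;
- $\psi,\phi\in C(\bar\Omega)\cap H^1(\Omega)$ and $\Delta\psi,\Delta\phi\in L^p(\Omega)$.

These are the hypotheses of [6, Assumption 6.1], with one change. Instead of $K\ne\emptyset$, that paper requires $\psi\le\phi-c$ in $\Omega$ and $\psi\le-c$, $\phi\ge c$ on $\partial\Omega$ for some $c>0$. This is stronger, as it gives $\psi^+-\phi^-\in K$ by (F2) and (F3). Note also that $p>\max(1,2d/(d+2))$, so Theorem 4.2 applies with $U=L^p(\Omega)$.

The first lemma is a weak form of the classical Lewy–Stampacchia inequalities [14, Theorem 4.35]. It ensures that the inactive set is open.

**Lemma 5.2** (continuity of the state). *If $u\in L^p(\Omega)$, then $M(u)\in L^p(\Omega)$ and $S(u)\in C_0(\Omega)$.*

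*Proof.* Write $y:=S(u)$ and $\lambda:=M(u)$. For $0\le\eta\in C_c^\infty(\Omega)$ and $\varepsilon>0$, put $r:=(\eta-(y-\psi)/\varepsilon)^+$. Then $0\le r\le\eta$, so $r\in V$ by (F2) and (F3). Moreover,

$$
y+\varepsilon(r-\eta)=\max(y-\varepsilon\eta,\psi)\in K.
$$

By (F2), $\int_\Omega\nabla(\psi-y)\cdot\nabla r\,\mathrm dx=\varepsilon(r-\eta,r)\ge-\varepsilon\|\eta\|^2/4$. Hence (3.1) gives

$$
\begin{aligned}
\langle\lambda,\eta\rangle\ge\langle\lambda,r\rangle&=\int_\Omega(u+\Delta\psi)r\,\mathrm dx+\int_\Omega\nabla(\psi-y)\cdot\nabla r\,\mathrm dx\\
&\ge-\int_\Omega|u+\Delta\psi|\,\eta\,\mathrm dx-\frac\varepsilon4\|\eta\|^2.
\end{aligned}
$$

Letting $\varepsilon\to0$ shows that $\lambda\ge-|u+\Delta\psi|$ as distributions. Replacing $(u,\psi,\phi)$ by $(-u,-\phi,-\psi)$ gives $\lambda\le|u+\Delta\phi|$. By the Riesz and Radon–Nikodym theorems, a distribution between two $L^p$-functions is an $L^p$-function. Thus $\lambda$ and $\Delta y=\lambda-u$ belong to $L^p(\Omega)$, and $y\in C_0(\Omega)$. ∎

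For $u\in L^p(\Omega)$, we use continuous representatives to define the open set $I(u):=\{x\in\Omega\mid\psi(x)<S(u)(x)<\phi(x)\}$, and we put

$$
D_\circ S(u):=\big\{G_{H_0^1(O)}\ \big|\ O\text{ open},\ I(u)\subset O\subset\Omega\setminus\operatorname{supp}M(u)\big\}. \tag{5.1}
$$

Since $M(u)\in L^p(\Omega)$, its supports as a measure and as a distribution coincide. By (3.2), $G_{H_0^1(O)}$ is the solution operator of the Poisson problem on $O$. So (5.1) is exactly the derivative in [6, Theorem 6.20].

**Lemma 5.3** (admissibility of open sets). *For all $u\in L^p(\Omega)$, we have $\emptyset\ne D_\circ S(u)\subset DS(u)$.*

*Proof.* The function $g:=\min(S(u)-\psi,\phi-S(u))$ is continuous and nonnegative, and $I(u)=\{g>0\}$. An element $v\in V$ belongs to $L(u)$ if and only if $\tau|v|\le g$ a.e. for some $\tau>0$. Hence $C_c^\infty(I(u))\subset L(u)\subset\ker M(u)$, so $O=I(u)$ is allowed in (5.1).

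Now let $O$ be any set as in (5.1). Then $M(u)$ vanishes on $C_c^\infty(O)$, and thus on $H_0^1(O)$. The elements of $V$ that vanish a.e. outside some compact subset of $O$ form a solid subspace. By (F3), its closure is $H_0^1(O)$, which is therefore solid.

It remains to show that every $v\in L(u)$ lies in $H_0^1(O)$. Treating $v^+$ and $v^-$ separately, we may assume that $0\le\tau v\le g$. Choose $\eta_k\in C_c^\infty(\Omega)$ with $\eta_k\to v$ in $V$. The function $m(\eta_k,(v-1/k)^+)$ vanishes a.e. outside the compact set $\operatorname{supp}\eta_k\cap\{g\ge\tau/k\}\subset O$, so it belongs to $H_0^1(O)$. It converges to $m(v,v)=v$ by (F2) and Lemma 3.2. ∎

The $L^\infty$-bound comes from the usual comparison argument; cf. [9, Chapter II].

**Lemma 5.4** ($L^\infty$-estimate). *There is $C>0$ such that, for all $u,h\in L^p(\Omega)$ and all closed solid subspaces $W\subset V$,*

$$
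\|S(u+h)-S(u)\|_{L^\infty(\Omega)}+\|G_Wh\|_{L^\infty(\Omega)}\le C\|h\|_{L^p(\Omega)}.
$$

*Proof.* By Assumption 5.1 and the closed graph theorem, $(-\Delta)^{-1}\colon L^p(\Omega)\to C_0(\Omega)$ is bounded. Let $b:=(-\Delta)^{-1}|h|$, which is nonnegative by the weak maximum principle. It suffices to show that $|z|\le b$ for $z=G_Wh$ and for $z=S(u+h)-S(u)$. In both cases,

$$
(z,r)\le\langle h,r\rangle\qquad\text{for all }r\in V\text{ between }0\text{ and }z.
$$

In the first case, this follows from $r\in W$ and (3.2). In the second, $S(u)+r$ and $S(u+h)-r$ belong to $K$, so (3.1) gives $\langle h+\Delta z,r\rangle=\langle M(u+h)-M(u),r\rangle\ge0$.

For $\sigma\in\{-1,1\}$, put $w:=(\sigma z-b)^+$ and choose $r=\sigma w$. Then

$$
\|w\|^2=(\sigma z-b,w)\le\int_\Omega(\sigma h-|h|)\,w\,\mathrm dx\le0.
$$

Thus $\sigma z\le b$ for both signs. ∎

Statement (B) now follows.

**Theorem 5.5** ($H_0^1\cap L^q$-Newton differentiability for two obstacles). *For every $1\le q<\infty$, the map $S\colon L^p(\Omega)\to H_0^1(\Omega)\cap L^q(\Omega)$ is Newton differentiable with the Newton derivative $D_\circ S$ from (5.1).*

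*Proof.* By Lemmas 5.2–5.4, $S$ maps $L^p(\Omega)$ into $V\cap L^q(\Omega)$, and $D_\circ S(u)$ is a nonempty subset of $\mathscr L(L^p(\Omega),V\cap L^q(\Omega))$. Fix $u\in L^p(\Omega)$. For $G\in D_\circ S(u+h)$, put $R:=S(u+h)-S(u)-Gh$. Theorem 4.2 and Lemma 5.3 give $\|R\|=o(\|h\|_{L^p(\Omega)})$, uniformly in $G$. Lemma 5.4 gives $\|R\|_{L^\infty(\Omega)}\le C\|h\|_{L^p(\Omega)}$. Since $V\hookrightarrow L^1(\Omega)$,

$$
\|R\|_{L^q(\Omega)}\le\|R\|_{L^1(\Omega)}^{1/q}\,\|R\|_{L^\infty(\Omega)}^{1-1/q}=o(\|h\|_{L^p(\Omega)}),
$$

again uniformly in $G$. ∎

## References

[1] A. Alphonse, C. Christof, M. Hintermüller, and I. P. A. Papadopoulos, *A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities*, arXiv:2409.19637, 2024.

[2] S. Blomeyer and C. Christof, *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979, 2026.

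[3] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[4] C. Christof, M. A. Peter, and M. Ulbrich, *First- and second-order constrained optimisation for inverse homogenisation of unidirectionally varying microstructure*, arXiv:2611.03372, 2026.

[5] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, SIAM J. Control Optim., 61 (2023), pp. 1162–1186.

[6] C. Christof and G. Wachsmuth, *Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems*, arXiv:2308.15289, 2023.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[8] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29 (1977), pp. 615–631.

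[9] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, SIAM, Philadelphia, 2000.

[10] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[11] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math., 3 (1969), pp. 510–585.

[12] A.-T. Rauls and S. Ulbrich, *On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem*, SIAM J. Control Optim., 59 (2021), pp. 3683–3707.

[13] A.-T. Rauls and G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28 (2020), pp. 259–285.

[14] G. M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*, Springer, 1987.

[15] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, Philadelphia, 2011.

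[16] G. Wachsmuth, *A guided tour of polyhedric sets*, J. Convex Anal., 26 (2019), pp. 153–188.
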